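# The Price of Convexity in Semiparametric Differential Graph Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Gu estimate a latent differential graph by plugging rank-based correlation estimates into a penalized quadratic loss. That objective is bounded below only if the plug-ins are positive semidefinite. We determine the cost of this requirement. Let $n^2\le d\le \exp(n^{1/3})$, and let the latent correlation matrix approach the identity in row-sum norm. Among all unit-diagonal estimators with smallest eigenvalue at least a fixed $\mu<1$, the minimax root mean squared error for a single entry is
$$\big((\mu-\mu_*)_++o(1)\big)\sqrt{2\log(d/n)/n}.$$
Here $\mu_*=0$ for Gaussian data, and $\mu_*=1-\pi/2$ for transelliptical data with unrestricted radial law. Uniform root-$n$ accuracy therefore forces indefiniteness in the transelliptical model. We then consider unit-diagonal plug-ins that are computed separately in each group and have the usual max-norm accuracy. If they keep the objective bounded below, the oracle estimator itself loses a factor $\sqrt{\log d}$. On a class with $m$ strong edges, the optimal Frobenius error under these restrictions is asymptotically $(\pi-2)\sqrt{m\log(d/n)/n}$.

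## 1 Introduction

Differential network analysis asks how the dependence among $d$ variables changes between two conditions. Expression data are rarely Gaussian, so Xu and Gu [17] model each condition by a transelliptical distribution and estimate the difference $\Delta^*$ of the latent precision matrices. They insert sine-transformed Kendall's tau matrices into a quadratic loss and add a folded concave penalty.

Three properties are put forward for this method when the $s$ nonzero entries of $\Delta^*$ are large. The program is unconstrained and convex. Its solution equals the oracle estimator, which knows the support. Its Frobenius error is $O(\sqrt{s/n})$, with no factor $\log d$.

The curvature argument in [17] covers sparse directions only, and the transformed Kendall matrix can be indefinite. The standard remedy is to replace it by a nearby positive semidefinite matrix, which preserves the max-norm rate $\sqrt{\log d/n}$ [21]. A log-free oracle rate needs more, namely error $n^{-1/2}$ in each fixed entry. Can some better positive semidefinite estimator achieve that?

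We show that none can. Our results hold for $n^2\le d\le\exp(n^{1/3})$ and unit-diagonal estimators. The exact constants refer to weakly correlated variables, with the worst case taken over radial laws.

* We find the exact entrywise minimax risk under a lower bound $\mu$ on the eigenvalues. A logarithm appears once $\mu>1-\pi/2$ for transelliptical data, and once $\mu>0$ for Gaussian data.
* No max-norm accurate plug-in computed within each group gives all three properties above. The first two are compatible, and we find the best error they allow on a class with strong edges.
* For a fixed bilinear form $u^\top\Sigma v$, the threshold is again $1-\pi/2$, and the loss above it can be a power of $n$.

Section 2 discusses earlier work, Section 3 sets up the problem, Section 4 states the results, and Section 5 concludes. Proofs are in the appendices.

**Notation.** For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. We write $\|\cdot\|_1$ for the largest absolute row sum, $\|\cdot\|_{\infty,\infty}$ for the largest absolute entry, and $\|\cdot\|_{1,1}$ for the sum of absolute entries. The letter $C$ denotes absolute constants. Limits are as $n\to\infty$. Terms $o(\cdot)$ and $O(\cdot)$ are uniform over distributions and entries, but may depend on fixed parameters such as $\mu$.

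## 2 Related Work

Direct estimation of a precision matrix difference was developed by Zhao, Cai and Li [20] and Yuan et al. [18]. Nonconvex penalties appear in [17, 15]. Lower bounds for estimating and detecting Gaussian network changes are given in [19, 6]. Those bounds concern unrestricted procedures, so they do not measure the cost of a definiteness constraint.

The closest work is on repairing indefinite plug-ins. Zhao, Roeder and Liu [21] use max-norm projection for rank correlations, and Datta and Zou [5] use it for corrupted covariates. Both show that the max-norm rate survives. Hansen [7] studies nearest-correlation repair of entrywise perturbations. Loh and Wainwright [11] instead keep a nonconvex loss and impose a side constraint. We know of no earlier determination of the entrywise minimax risk over all estimators with a given eigenvalue floor. A conflict of a similar kind, between global and pointwise risk in function estimation, was found by Cai, Low and Zhao [3].

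Several ingredients have precedents. McNeil, Nešlehová and Smith [12] show that Student copulas degenerate to mixtures of sign patterns as the degrees of freedom vanish. Lemma B.1 is a finite-sample reduction in that spirit. The factor $2/\pi$ is the one in Nesterov's semidefinite rounding bound [13]. Splitting a kernel matrix into a linear part and a remainder follows Cheng and Singer [4]. We bound the remainder by decoupling, as do Kaushik, Romberg and Muthukumar [9].

## 3 Semiparametric Differential Graph Models with General Plug-ins

### 3.1 Transelliptical Distribution

**Definition 3.1** ([10]). Let $\Sigma$ be a positive definite correlation matrix, and let $f_1,\dots,f_d$ be increasing bijections of $\mathbb R$. We write $X\sim TE_d(\Sigma,\xi;f)$ if $(f_j(X_j))_j$ has the law of $\xi\Sigma^{1/2}U$. Here $U$ is uniform on the unit sphere and $\xi>0$ is independent of $U$.

Let $\mathcal T$ be the class of all such laws with $\|\Sigma-I\|_1\le\epsilon$. Let $\mathcal G\subset\mathcal T$ consist of the laws $N(0,\Sigma)$. Put
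$$c_*=\pi/2\ \text{ for }\mathcal T,\qquad c_*=1\ \text{ for }\mathcal G,\qquad \mu_*=1-c_*.$$

### 3.2 Kendall's tau and Estimators with an Eigenvalue Floor

From $n$ independent observations, form
$$\widehat T=\binom n2^{-1}\sum_{i<i'}\operatorname{sign}(X_i-X_{i'})\operatorname{sign}(X_i-X_{i'})^\top,\qquad \widetilde\Sigma_{jk}=\sin\Big(\frac\pi2\widehat T_{jk}\Big).$$
The matrix $\widehat T$ is positive semidefinite, while $\widetilde\Sigma$ need not be.

For fixed $\mu<1$, let $\mathcal E_\mu$ contain every estimator, possibly randomized, whose values are symmetric matrices with unit diagonal and $\lambda_{\min}\ge\mu$. Thus $\mathcal E_0$ contains all estimators that return a valid correlation matrix. They may use the whole sample in any way. Define
$$R(\mathcal P,\mu)=\inf_{\widehat\Sigma\in\mathcal E_\mu}\ \sup_{P\in\mathcal P}\ \max_{j\ne k}\ \|\widehat\Sigma_{jk}-\Sigma_{jk}\|_{L^2}.$$
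The maximum is outside the expectation, so a union bound over entries plays no part in this risk.

### 3.3 Latent Differential Graphs and the Estimator

We observe independent samples of size $n$ from $TE_d(\Sigma_X,\xi;f)$ and $TE_d(\Sigma_Y,\xi;g)$. The target is $\Delta^*=\Sigma_Y^{-1}-\Sigma_X^{-1}$, with support $S$. An *edge* is a pair $j<k$ with $\Delta^*_{jk}\neq0$. Put
$$\omega=\sqrt{\log d/n},\qquad \tau_n=\sqrt{2\log(d/n)/n}.$$

**Definition 3.2.** An *accurate plug-in* is a rule $\Phi$ that maps one sample to a symmetric unit-diagonal matrix and satisfies $\sup_{\mathcal T}\mathbb P(\|\Phi-\Sigma\|_{\infty,\infty}>K\omega)\to0$ for some constant $K$.

Apply $\Phi$ to each group to obtain $\widehat\Sigma_X$ and $\widehat\Sigma_Y$. The objective of [17], on symmetric matrices $D$, is
$$\ell(D)+\sum_{j,k}g_\lambda(D_{jk}),\qquad \ell(D)=\tfrac12\operatorname{tr}(D\widehat\Sigma_YD\widehat\Sigma_X)-\operatorname{tr}\big(D(\widehat\Sigma_X-\widehat\Sigma_Y)\big).\tag{3.1}$$
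Xu and Gu take $\Phi=\widetilde\Sigma$. We allow any penalty with $0\le g_\lambda(x)\le\lambda|x|$. This includes the lasso, SCAD, and the minimax concave penalty (MCP) $g_\lambda(x)=\int_0^{|x|}(\lambda-z/b)_+\,dz$. The oracle estimator $\widehat\Delta_O$ minimizes $\ell$ over symmetric matrices supported on $S$.

## 4 Main Theory

The following assumption is in force unless stated otherwise.

**Assumption 4.1.** We have $n^2\le d\le\exp(n^{1/3})$, $\epsilon\to0$ and $\epsilon\ge3\omega$.

In particular, $\omega\le\tau_n\le\sqrt2\,\omega$, $\omega\le n^{-1/3}$ and $n^{-1/2}=o(\omega)$.

**Theorem 4.2.** Under Assumption 4.1, for $\mathcal P\in\{\mathcal T,\mathcal G\}$ and fixed $\mu<1$,
$$R(\mathcal P,\mu)=\big((\mu-\mu_*)_++o(1)\big)\sqrt{\frac{2\log(d/n)}n}.$$
If $\mu<\mu_*$, then $R(\mathcal P,\mu)=O(n^{-1/2})$.

**Remark 4.3.** For Gaussian data, the sample correlation matrix is valid and has root-$n$ entries. Over $\mathcal T$, every valid correlation estimator has risk at least $(\pi/2-1-o(1))\tau_n$. This lower bound passes to all larger classes. Max-norm projection of $\widetilde\Sigma$ onto the correlation matrices at most doubles its max-norm error. Hence $\sqrt{\log d/n}$ is the optimal order for $\mathcal E_0$ on the full transelliptical family as well.

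We next consider differential graphs whose nonzero entries are all far above the noise level.

**Assumption 4.4.** The integer $m\ge1$ and the number $y=\epsilon/(8m)$ satisfy $y^2/\omega\to\infty$.

Let $\mathcal D$ be the class of pairs of laws in $\mathcal T$, with a common $\xi$, such that:

* $\Delta^*$ has at most $m$ edges and at most $4m$ nonzero entries;
* each nonzero entry has magnitude in $[y^2/2,\,2y]$, and each edge has magnitude at least $y/2$.

One may take $d=n^2$, $\epsilon=1/\log n$ and any $m\le n^{1/5}$. For large $n$, members of $\mathcal D$ satisfy Assumptions 4.1 and 4.2 of [17] with absolute constants. They also satisfy the large magnitude condition of [17, Theorem 4.4] for MCP with fixed $b$.

**Theorem 4.5.** Suppose Assumptions 4.1 and 4.4 hold, and let $r_n=\sqrt{m\log(d/n)/n}$.

(a) Let $\Phi$ be an accurate plug-in for which (3.1) is bounded below with probability tending to one, uniformly over $\mathcal D$. Then for every $c<\pi-2$,
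$$\liminf_{n\to\infty}\ \sup_{\mathcal D}\ \mathbb P\big(\|\widehat\Delta_O-\Delta^*\|_F\ge c\,r_n\big)>0.$$

(b) For every $c>\pi-2$, there are a polynomial-time accurate plug-in and an MCP, with fixed $b$ and $\lambda=C\omega$, that make (3.1) strongly convex. With probability tending to one, uniformly over $\mathcal D$, its minimizer equals $\widehat\Delta_O$ and has Frobenius error at most $c\,r_n$.

**Remark 4.6.** On $\mathcal D$ we have $r_n/\sqrt{s/n}\to\infty$. So existence of a global minimizer, the oracle property and the rate $\sqrt{s/n}$ cannot all hold for an accurate plug-in. For $\Phi=\widetilde\Sigma$, Lemmas B.6 and C.1 give oracle error $o_{\mathbb P}(r_n)$, so it is boundedness below that fails. Part (a) does not restrict local solutions, side-constrained programs, or methods that refit after selecting the support.

Finally, define $R'(\mu)$ like $R(\mathcal T,\mu)$, with the maximum over entries replaced by $\sup_{u,v}\|u^\top(\widehat\Sigma-\Sigma)v\|_{L^2}$ over deterministic unit vectors.

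**Theorem 4.7.** Under Assumption 4.1, for fixed $\mu<1$,
$$R'(\mu)=\Big(\frac2\pi\big(\mu-1+\tfrac\pi2\big)_++o(1)\Big)\epsilon.$$
If $\mu\le1-\pi/2$, then $R'(\mu)=O(n^{-1/2}+\epsilon^3)$. The lower bound also holds for fixed $\epsilon\in(0,1/2]$.

**Remark 4.8.** At $\epsilon=n^{-1/6}$, requiring a valid correlation matrix raises this risk from $O(n^{-1/2})$ to order $n^{-1/6}$. The proof shows that the untransformed matrix $\widehat T$ is then asymptotically minimax in $\mathcal E_0$. For fixed $\epsilon$, no member of $\mathcal E_0$ is uniformly consistent for fixed bilinear forms.

## 5 Conclusions

Positive semidefiniteness preserves the max-norm rate of transelliptical correlation estimation, but it costs a logarithm in single entries. This limits the convex plug-in approach to differential graphs. The least favorable radial law depends on $n$ and $d$, which is permitted by guarantees that are uniform in $\xi$. We have not determined the threshold for a fixed non-Gaussian radial law. The exact constants for $d<n^2$ and for strong correlations also remain open.

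## A Proof of Main Theorems

### Proof of Theorem 4.2

*Lower bound.* Fix $\gamma\in(0,1)$ and let $\tau=\gamma\tau_n$. Put $\theta=\sin(\pi\tau/2)$ for $\mathcal T$ and $\theta=\tau$ for $\mathcal G$. Then $\theta=(c_*+o(1))\tau$ and $\theta\le\epsilon$. Draw a uniform ordered pair $J\ne J'$ and a uniform sign $\sigma$, and let
$$\Sigma=I+\sigma\theta(e_Je_{J'}^\top+e_{J'}e_J^\top).$$

Suppose $\widehat\Sigma\in\mathcal E_\mu$ has maximal risk $r$. Its off-diagonal entries are bounded by $1-\mu$. For $\mathcal T$, Lemma B.1 therefore converts it into an estimator that sees only the signs of a $N(0,\Sigma)$ sample and has risk at most $r+o(\tau)$. The two planted sign columns have correlation $\sigma\tau$. In both models, Lemma B.2 now gives
$$\theta-r-o(\tau)\le\mathbb E[\sigma\widehat\Sigma_{JJ'}]\le(1-\mu)\tau+o(1)(\tau+r).$$
Hence $r\ge(\mu-\mu_*-o(1))\gamma\tau_n$. Let $\gamma\uparrow1$.

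*Upper bound.* For $\mu\ge\mu_*$, apply Lemma B.4 and let $\delta\downarrow0$. For $\mathcal G$ and $\mu<0$, use the sample correlation matrix.

For $\mathcal T$ and $\mu<1-\pi/2$, use $I+\frac\pi2(\widehat T-I)+B$, replaced by $I$ if it violates the constraints. Here $B$ has zero diagonal and
$$B_{jk}=\big(\widetilde\Sigma_{jk}-\tfrac\pi2\widehat T_{jk}\big)\mathbb 1\{|\widehat T_{jk}|>6\omega\}.$$
On the event of Lemma C.1, $B_{jk}\ne0$ implies $|\Sigma_{jk}|\ge\omega$ and $|B_{jk}|\le C|\Sigma_{jk}|$. Thus $\|B\|_2\le C\epsilon$, and the smallest eigenvalue is at least $1-\pi/2-C\epsilon\ge\mu$ for large $n$. On that event each entry differs from $\widetilde\Sigma_{jk}$ by $O(\omega^3)=O(1/n)$. Lemma C.1 gives risk $O(n^{-1/2})$. ∎

### Proof of Theorem 4.5

(a) Let $\tau=\gamma\tau_n$ and $\theta=\sin(\pi\tau/2)$. Draw $m$ disjoint ordered pairs $(J_i,J_i')$ uniformly, with independent uniform signs $\sigma_i$. Give pair $i$ correlation $\sigma_i\theta$ in $\Sigma_X$ and $y$ in $\Sigma_Y$. All other correlations are zero.

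Since $\theta=o(y^2)$, each $2\times2$ block of $\Delta^*$ has off-diagonal entries $-(1+o(1))y$ and diagonal entries $(1+o(1))y^2$. So these instances lie in $\mathcal D$. Apply Lemma B.1 to both groups, with the same law of $\xi$ and independent transformations. At a cost $o(1)$ in probability, we may regard each plug-in as a randomized function of its own group's Gaussian signs.

Let $\check\Sigma=\widehat\Sigma_X$ if that matrix is positive semidefinite and $\|\widehat\Sigma_X-I\|_{\infty,\infty}\le(K+3)\omega$. Otherwise let $\check\Sigma=I$. By accuracy and Lemma B.5, $\check\Sigma=\widehat\Sigma_X$ with probability $1-o(1)$. Let $z_i$ be $(\widehat\Sigma_Y-\Sigma_Y)_{J_iJ_i'}$ clipped to $[-K\omega,K\omega]$, and set
$$W=\frac1m\sum_{i=1}^m\big(\theta-\sigma_i\check\Sigma_{J_iJ_i'}+\sigma_iz_i\big).$$

The sign $\sigma_i$ is independent of $z_i$, so $\mathbb E\sigma_iz_i=0$. Next condition on the positions, signs and $X$-columns of the other pairs. The remaining $d-2(m-1)$ columns form the experiment of Lemma B.2. Applying that lemma to the corresponding principal submatrix of $\check\Sigma$ gives $\mathbb E\sigma_i\check\Sigma_{J_iJ_i'}\le\tau+o(\omega)$. Therefore
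$$\mathbb EW\ge(\pi/2-1)\gamma\tau_n-o(\omega),\qquad |W|\le(2K+6)\omega.$$
It follows that $\mathbb P\big(W\ge(\pi/2-1)\gamma^2\tau_n\big)$ is bounded away from zero.

By Lemma B.6, with probability $1-o(1)$,
$$W=-\frac1m\sum_i\sigma_i(\widehat\Delta_O-\Delta^*)_{J_iJ_i'}+o(\omega)\le\frac{\|\widehat\Delta_O-\Delta^*\|_F}{\sqrt{2m}}+o(\omega).$$
Finally, $\sqrt{2m}\,(\pi/2-1)\tau_n=(\pi-2)r_n$. Choose $\gamma$ with $\gamma^2(\pi-2)>c$, and bound the average over instances by the supremum.

(b) Take the estimator of Lemma B.4 for $\mathcal T$, with small $\mu,\delta>0$. It is accurate, and $\operatorname{tr}(D\widehat\Sigma_YD\widehat\Sigma_X)\ge\mu^2\|D\|_F^2$ for symmetric $D$. For MCP, $g_\lambda(x)+x^2/(2b)$ is convex. So $b=2/\mu^2$ makes (3.1) strongly convex.

Work on the event where both plug-ins have max-norm error at most $C\omega$. By Lemma B.6, the entries of $\widehat\Delta_O$ on $S$ have magnitude at least $y^2/2-C\omega>b\lambda$. Off $S$, the gradient of $\ell$ at $\widehat\Delta_O$ is bounded by $\lambda$, if the constant in $\lambda$ is large enough. Thus $\widehat\Delta_O$ is stationary, and hence is the minimizer.

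On an edge,
$$|(\Sigma_X-\Sigma_Y)_{jk}|=|(\Sigma_X\Delta^*\Sigma_Y)_{jk}|\ge y/2-6\epsilon y>36\omega$$
for large $n$. So the indicator in (B.3) vanishes for at least one group. The plug-ins have no error on the diagonal. Lemmas B.4 and B.6, with Markov's inequality for $\sum_S\zeta_{jk}^2$, give
$$\|\widehat\Delta_O-\Delta^*\|_F\le\sqrt{2m}\,(\pi/2-1+\mu+C\delta)\tau_n+o_{\mathbb P}(\sqrt m\,\omega).$$
Take $\mu$ and $\delta$ small enough. ∎

### Proof of Theorem 4.7

*Upper bound.* Use $I+a(\widehat T-I)\in\mathcal E_\mu$, where $a=\min\{\pi/2,1-\mu\}$. By Lemma C.1, its bias has row-sum norm, and hence spectral norm, at most $(1-2a/\pi)\epsilon+C\epsilon^3$.

The difference of two independent latent observations is elliptical with the same $\Sigma$. So $Z=\operatorname{sign}(X_1-X_2)$ is distributed as the sign of a $N(0,\Sigma)$ vector. The variance bound for U-statistics and Lemma C.4 give
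$$\operatorname{Var}(u^\top\widehat Tv)\le\frac2n\,\mathbb E(u^\top Z)^2(v^\top Z)^2\le C/n.$$

*Lower bound.* This part uses only $\epsilon\le1/2$ and $d\ge n^2$. Let $k=\lfloor d/2\rfloor$, and draw $u,v$ independently and uniformly from $\{\pm k^{-1/2}\}^k$. On the first $2k$ coordinates, let $\Sigma$ have identity diagonal blocks and off-diagonal block $\epsilon uv^\top$. Any remaining coordinate is uncorrelated with these. Then $\|\Sigma-I\|_1=\epsilon$, and the bilinear form of $\Sigma$ at $(u,0),(0,v)$ equals $\epsilon$.

Let $G_1,G_2$ be the two $n\times k$ blocks of a Gaussian sample, and let $\mathbb E_0$ refer to $\Sigma=I$. By Mehler's formula, the likelihood ratio is
$$L_{uv}=\sum_{\alpha\in\mathbb N^n}\epsilon^{|\alpha|}H_\alpha(G_1u)H_\alpha(G_2v),$$
where the $H_\alpha$ are the orthonormal Hermite polynomials. Write $\Xi=\mathbb E_{u,v}[L_{uv}uv^\top]=\sum_r\Xi_r$, grouping terms by $|\alpha|=r$. These terms are orthogonal in $L^2$. With $u'$ an independent copy of $u$,
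$$\Xi_1=\frac{\epsilon}{k^2}G_1^\top G_2,\qquad \mathbb E_0\|\Xi_r\|_F^2=\epsilon^{2r}\binom{n+r-1}{r}\big(\mathbb E\langle u,u'\rangle^{r+1}\big)^2.$$

The even terms vanish. For odd $r$, we have $\mathbb E\langle u,u'\rangle^{r+1}\le\min\{1,\ r!!\,k^{-(r+1)/2}\}$ and $(r!!)^2\le(r+1)!$. The binomial coefficient is at most $\min\{(n+r)^r/r!,\ 2^{n+r}\}$. For $k\ge4n$ this gives
$$k^2\,\mathbb E_0\|\Xi_r\|_F^2\le\begin{cases}\epsilon^{2r}(r+1)(n+r)^3/k^2,&3\le r\le k/2,\\ 64\,\epsilon^6k^22^{-r/2},&r>k/2.\end{cases}$$
Since $n^3/k^2\to0$, summing yields $k\,\mathbb E_0\|\Xi-\Xi_1\|_F=o(\epsilon)$.

For fixed $n$ and $d$ the loss is bounded. So by Lemma B.1 we may assume that $\widehat\Sigma$ sees only signs. Write $Z_i=\operatorname{sign}(G_i)$, and let $A$ be the off-diagonal $k\times k$ block of $\widehat\Sigma$. Because $\widehat\Sigma-\mu I\succeq0$, we have $\|A\|_F\le\|A\|_*\le(1-\mu)k$. Also $\mathbb E_0[G_i\mid Z_i]=\sqrt{2/\pi}\,Z_i$. By Lemma C.3,
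$$\mathbb E[u^\top Av]=\mathbb E_0\langle A,\Xi\rangle\le(1-\mu)k\cdot\frac{2\epsilon}{\pi k^2}\,\mathbb E_0\|Z_1\|_2\|Z_2\|_2+o(\epsilon)\le\frac2\pi(1-\mu)\epsilon+o(\epsilon).$$
Subtracting this from the true value $\epsilon$ proves the bound. ∎

## B Lemmas in the Proof of Main Theorems

**Lemma B.1** (Reduction to signs). Given $n,d$ and $\eta\in(0,1)$, there are a law of $\xi$, random transformations $f$, and a Markov kernel with the following property for every $\Sigma$. The law of a $TE_d(\Sigma,\xi;f)$ sample, averaged over $f$, is within total variation $\eta$ of the kernel applied to $\operatorname{sign}(G)$. Here $G$ has $n$ independent $N(0,\Sigma)$ rows.

*Proof.* By a union bound, choose $a>1$, not depending on $\Sigma$, so that all $|G_{ij}|$ lie in $[1/a,a]$ with probability at least $1-\eta/3$. Let $N_1,\dots,N_n$ be independent and uniform on $\{1,\dots,\lceil3n^2/\eta\rceil\}$. They are distinct with probability at least $1-\eta/3$. The rows $a^{3N_i}G_i$ are elliptical, with $\xi=a^{3N_1}\chi_d$.

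Let $U_{jl}$ be independent uniforms on $[0,1]$, and put $\eta'=\eta/(3nd)$. Choose $f_j^{-1}$ odd, increasing and piecewise linear. For each possible value $l$ of $N_1$, let it map $[a^{3l-1},a^{3l+1}]$ affinely onto $[3l+U_{jl},\,3l+U_{jl}+\eta']$. On the two events above,
$$X_{ij}=\operatorname{sign}(G_{ij})\,(3N_i+U_{jN_i}+\eta_{ij}),$$
where $\eta_{ij}\in[0,\eta']$ is a function of $(G,N)$.

Given such $(G,N)$, the $nd$ uniforms in this display are independent. Deleting the shifts $\eta_{ij}$ therefore changes the law by at most $nd\eta'=\eta/3$. The required kernel sends $Z$ to $Z_{ij}(3N_i+U'_{ij})$, with fresh $N_i$ and fresh uniforms $U'_{ij}$. ∎

The next lemma is the main step. Let $\nu$ be either the uniform law on $\{\pm1\}^n$ or $N(0,I_n)$. Fix $\gamma\in(0,1)$ and put $\tau=\gamma\tau_n$. Let $L(z,z')$ be the density, relative to $\nu\otimes\nu$, of $n$ independent sign pairs or Gaussian pairs with correlation $\tau$.

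**Lemma B.2** (Attenuation). Let $d/2\le p\le d$. Draw a uniform ordered pair $J\neq J'$ in $\{1,\dots,p\}$ and a uniform sign $\sigma$. Given these, let the columns $Z_1,\dots,Z_p$ have density $L(Z_J,\sigma Z_{J'})$ relative to $\nu^{\otimes p}$. Then, uniformly over $p\times p$ estimators in $\mathcal E_\mu$,
$$\mathbb E[\sigma\widehat\Sigma_{JJ'}]\le(1-\mu)\tau+o(1)\big(\tau+\|\widehat\Sigma_{JJ'}\|_{L^2}\big).$$

*Proof.* **Step 1: truncation.** Put $\Lambda=(d/n)^\gamma$ and $\chi(z)=\mathbb 1\{|\|z\|_2^2/n-1|\le n^{-1/4}\}$. For signs, $\chi\equiv1$.

Under $L$, given the first vector $z$ with $\chi(z)=1$, the variable $\log L$ has mean $(1+o(1))n\tau^2/2$ and variance $O(n\tau^2)$. For signs, this follows from $L=\prod_i(1+\tau z_iz_i')$. In the Gaussian case, write $z'=\tau z+\sqrt{1-\tau^2}\,x$ with $x$ standard normal, so that
$$\log L=-\tfrac n2\log(1-\tau^2)+\tfrac{\tau^2}2(\|z\|_2^2-\|x\|_2^2)+\tau\sqrt{1-\tau^2}\,\langle z,x\rangle.$$
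Since $n\tau^2/2=\gamma\log\Lambda\to\infty$, Chebyshev's inequality gives
$$\sup_{\chi(z)=1}\mathbb P_L(L>\Lambda\mid z)=o(1).\tag{B.1}$$
The event $\mathcal A=\{L\le\Lambda,\ \chi(z)=\chi(z')=1\}$ thus has probability $1-o(1)$ under $L$. Set $L_0=L\mathbb 1_{\mathcal A}$, and define the symmetric kernels
$$h(z,z')=\tfrac12\big(L_0(z,z')-L_0(z,-z')\big),\qquad g(z,z')=h(z,z')-\tau\langle z,z'\rangle.$$

**Step 2: the operator with kernel $g$ on $L^2(\nu)$ has norm $o(\tau)$.** Identify kernels with their operators, and $\chi$ with multiplication by $\chi$. Let $\Pi$ and $\Pi_1$ project onto odd and linear functions, and let $L_>=L\mathbb 1\{L>\Lambda\}$. Then
$$g=\chi(L\Pi-\tau\Pi_1)\chi+\tau(\chi\Pi_1\chi-\Pi_1)-\chi L_>\chi\Pi.$$
The operator $L$ multiplies Walsh or Hermite polynomials of degree $r$ by $\tau^r$. So the first term has norm at most $\tau^3$. The second is $o(\tau)$, because $\|(1-\chi)\Pi_1\|^2=\int(1-\chi(z))z_1^2\,d\nu=o(1)$. It remains to bound the third.

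*Signs.* Under $L$, the products $x_i=z_iz_i'$ are independent with mean $\tau$, and $\{L>\Lambda\}$ is an upper tail event of $\sum_ix_i$. The eigenvalues on odd functions are
$$\mathbb E_L\Big[\mathbb 1\{L>\Lambda\}\prod_{i\in A}x_i\Big],\qquad |A|\text{ odd}.$$
Fix $i\in A$ and condition on the other products. The indicator depends on $x_i$ for at most one value of their sum, which has probability $O(n^{-1/2})$. Otherwise, averaging over $x_i$ contributes a factor $\tau$. Each eigenvalue therefore has modulus at most $\tau\,\mathbb P_L(L>\Lambda)+O(n^{-1/2})=o(\tau)$.

*Gaussians.* The kernel depends only on the two norms and the cosine $w$ between $z$ and $z'$. Condition on these three quantities. By the Funk–Hecke and Laplace formulas [1, Chapter 2], averaging one direction given the other multiplies spherical harmonics of degree $r$ by
$$\mathbb E\big(w+\mathrm i\sqrt{1-w^2}\,U_1\big)^r,$$
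where $U$ is uniform on the unit sphere of $\mathbb R^{n-1}$. For $r\ge1$, this has modulus at most $|w|+(n-1)^{-1/2}$. Odd functions have no component of degree zero. Cauchy–Schwarz and symmetry thus bound the operator norm by
$$\sup_{\chi(z)=1}\mathbb E_L\big[\mathbb 1\{L>\Lambda\}\,\chi(z')\big(|w|+(n-1)^{-1/2}\big)\,\big|\,z\big].$$
Given such $z$, the variable $\chi(z')w$ has $L^2$ norm $O(\tau)$. By (B.1) and Cauchy–Schwarz, the display is $o(\tau)$.

**Step 3: the empirical kernel matrix.** Let $\mathbb E_0$ refer to independent columns. Put $M_{jk}=g(Z_j,Z_k)\mathbb 1\{j\ne k\}$ and $M'_{jk}=g(Z_j,Z_k')$, where $Z'$ is an independent copy of $Z$.

For a uniformly random subset $I$ of indices, $M$ is four times the expectation of its $I\times I^c$ block, padded with zeros. That block is distributed as a submatrix of $M'$. Hence $\mathbb E_0\|M\|_2\le4\,\mathbb E_0\|M'\|_2$.

Let $V=\mathbb E_0\max_j\sum_k(M'_{jk})^2$ and $y_k=g(\cdot,Z_k')\in L^2(\nu)$. Given $Z'$, the rows of $M'$ are independent, and their second moment matrix is the Gram matrix of the $y_k$. Jensen's inequality and symmetry give $p\,\mathbb E_0\max_k\|y_k\|^2\le V$. Two applications of Lemma C.2 yield
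$$\mathbb E_0\|M'\|_2^2\le2p\,\mathbb E_0\Big\|\sum_ky_k\otimes y_k\Big\|+CV\log d\le4p^2\|g\|_{\rm op}^2+CV\log d.$$

Now $|h|\le\Lambda$ and $\int h(z,\cdot)^2d\nu\le\Lambda$. Bernstein's inequality and Lemma C.3 give, for large $n$,
$$V\le C(d\Lambda+\Lambda^2\log d)+2\tau^2\,\mathbb E_0\|Z'\|_2^2\ \mathbb E_0\max_j\|Z_j\|_2^2\le Cd(\Lambda+n\tau^2)\le Cd\Lambda.$$
Since $\Lambda=o(d/n)$ and $p^2\tau^2\asymp d^2\log d/n$, we conclude that $\mathbb E_0\|M\|_2=o(p\tau)$.

**Step 4: the eigenvalue floor.** The matrix $A=\widehat\Sigma-\mu I$ is positive semidefinite with trace $(1-\mu)p$. Therefore
$$\sum_{j\ne k}h(Z_j,Z_k)\widehat\Sigma_{jk}\le\langle\tau Z^\top Z+M,\,A\rangle\le(1-\mu)p\,\big(\tau\|Z\|_2^2+\|M\|_2\big).$$
Take $\mathbb E_0$ and divide by $p(p-1)$. The left side becomes $\mathbb E[\sigma\widehat\Sigma_{JJ'}\mathbb 1_{\mathcal A}(Z_J,\sigma Z_{J'})]$. By Lemma C.3 and Step 3, the right side is at most $(1-\mu+o(1))\tau$. By Cauchy–Schwarz, the complement of $\mathcal A$ contributes $o(1)\|\widehat\Sigma_{JJ'}\|_{L^2}$. ∎

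The matching estimator starts from a positive semidefinite statistic with nearly optimal tails.

**Lemma B.3.** Fix $\delta\in(0,1/10)$, let $r=\lceil4/\delta\rceil$, and set aside $\lceil\delta n\rceil$ observations. For each of $\mathcal T$ and $\mathcal G$, there is a statistic $\Gamma\succeq0$ with $\max_j\Gamma_{jj}\le1+o(1)$ with probability $1-O(d^{-2})$. Let $\bar\Gamma$ be its mean given the set-aside observations. With probability $1-O(d^{-2})$ over those observations, the following hold conditionally.

(i) For $j\ne k$, $\ |c_*\bar\Gamma_{jk}-\Sigma_{jk}|\le\delta|\Sigma_{jk}|+o(\omega)$.

(ii) For every nonempty set $E$ of at most $2r$ pairs $j<k$, and $\omega/2\le x\le4\omega$,
$$\mathbb P\big(|\Gamma_e-\bar\Gamma_e|>x\ \text{ for all }e\in E\big)\le\exp\big(-(1-2\delta)|E|nx^2/2\big).$$

*Proof.* We let $\Gamma$ be the average of $WW^\top$ over the remaining observations, for a score vector $W$. For $\mathcal G$, take $W=X$. Then (i) is immediate, and the diagonal bound is a chi-square tail bound.

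For $\mathcal T$, fix a small $\eta>0$ depending on $\delta$. Let $\psi(u)$ be $(u-1/2)/\eta$ clipped to $[-1,1]$. Take $W_j=\psi(\widehat F_j(X_j))$, where $\widehat F_j$ is the empirical distribution function of the set-aside data. Then $\Gamma_{jj}\le1$.

By rank invariance, we may assume that $X$ is elliptical. Its coordinates share a continuous symmetric distribution function $F$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\max_j\sup|\widehat F_j-F|=O(\omega)$ with probability $1-O(d^{-2})$. Fix set-aside data with this property.

Let $\mathbb E_\rho$ refer to the law of $(X_j,X_k)$ with latent correlation $\rho$ and the given $\xi$. The function $W_j^0=\psi(F(X_j))$ is odd in $X_j$. At $\rho=0$ the law is invariant under changing either sign, so
$$\mathbb E_0W_jW_k=\mathbb E_0(W_j-W_j^0)(W_k-W_k^0)=O(\omega^2).$$
Put $\Psi=W_jW_k-\operatorname{sign}(X_jX_k)$. It vanishes unless $F(X_j)$ or $F(X_k)$ is within $2\eta$ of $1/2$. Hence, for every $\rho$,
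$$\mathbb E_\rho\Psi^2\le32\eta.\tag{B.2}$$
Lemma C.5 gives $|\mathbb E_\rho\Psi-\mathbb E_0\Psi|\le C\sqrt\eta\,|\rho|$. Since $\mathbb E_\rho\operatorname{sign}(X_jX_k)=\frac2\pi\arcsin\rho$ and $|\rho|\le\epsilon\to0$, (i) follows for small $\eta$.

For (ii), choose signs $s_{jk}$ and put $Q=\sum_{(j,k)\in E}s_{jk}W_jW_k$. For $\mathcal G$, $\mathbb EQ^2=|E|+o(1)$, because all correlations tend to zero. For $\mathcal T$, the same holds with $W$ replaced by $\operatorname{sign}(X)$, which is a Gaussian sign vector. By (B.2), for small $\eta$ we have $\mathbb EQ^2\le(1+\delta)|E|$ in both models.

The variable $Q$ has bounded subexponential norm. So, as $t\to0$,
$$\log\mathbb Ee^{t(Q-\mathbb EQ)}\le(1+\delta)|E|t^2/2+O(|t|^3).$$
Apply Chernoff's bound with $t=x/(1+\delta)$ and sum over the signs. The probability in (ii) is at most
$$2^{|E|}\exp\Big(-\frac{1-\delta-o(1)}{1+\delta}\cdot\frac{|E|nx^2}2\Big).$$
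This proves (ii), since $(1-\delta)/(1+\delta)>1-2\delta$ and $nx^2\to\infty$. ∎

**Lemma B.4.** Let $\mathcal P\in\{\mathcal T,\mathcal G\}$, $\mu_*\le\mu<1$ and $0<\delta<\min\{1/10,(1-\mu)/2\}$. There is a polynomial-time $\widehat\Sigma\in\mathcal E_\mu$ with $\|\widehat\Sigma-\Sigma\|_{\infty,\infty}\le C\omega$ with probability $1-O(d^{-2})$, such that
$$|\widehat\Sigma_{jk}-\Sigma_{jk}|\le(\mu-\mu_*+C\delta)\,\tau_n\,\mathbb 1\{|\Sigma_{jk}|\le18\omega\}+\zeta_{jk},\qquad\|\zeta_{jk}\|_{L^2}=o(\omega).\tag{B.3}$$

*Proof.* **Construction.** Put $a=1-\mu-2\delta\in(0,c_*)$, $t=(1+3\delta)\tau_n$ and $N=n/\log^2d$. Let $N_j=\#\{l\ne j:|\Gamma_{jl}|>t\}$. Define symmetric matrices with zero diagonal by
$$B'_{jk}=(\widetilde\Sigma_{jk}-a\Gamma_{jk})\,\mathbb 1\{|\Gamma_{jk}|>6\omega\},$$
$$B_{jk}=(c_*-a)\Gamma_{jk}\,\mathbb 1\{t<|\Gamma_{jk}|\le6\omega,\ \max(N_j,N_k)\le N\}.$$
Let $\widehat\Sigma$ have unit diagonal and the off-diagonal entries of
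$$a\Gamma+B'+B+B^2/(4\delta).$$
Replace it by $I$ if its smallest eigenvalue is below $\mu$.

**A good event.** Call a pair *weak* if $|\Sigma_{jl}|\le\sqrt\epsilon\,\omega$. Each row has at most $\sqrt\epsilon/\omega$ pairs that are not weak. Condition on set-aside data for which Lemma B.3 applies. Weak pairs have $\bar\Gamma_{jl}=o(\omega)$. So, for a set $E$ of at most $2r$ weak pairs,
$$\mathbb P\big(|\Gamma_e|>t\text{ for all }e\in E\big)\le q^{|E|},\qquad q=(n/d)^{1+\delta}.$$
This has two consequences.

First, $\mathbb EN_j\le\sqrt\epsilon/\omega+nd^{-\delta/2}=o(N)$. So $\mathbb P(N_j>N)=o(1)$.

Second, for $j\ne k$, let $U_{jk}$ count the indices $l$ for which both $(j,l)$ and $(k,l)$ are weak and $\min(|\Gamma_{jl}|,|\Gamma_{kl}|)>t$. Since $d\ge n^2$,
$$\mathbb P(U_{jk}\ge r)\le(dq^2)^r\le d^{-\delta r}\le d^{-4}.$$

Let $\mathcal H$ be the event that the set-aside data are as above, the diagonal bound of Lemma B.3 holds, and for all $j\ne k$,
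$$|\Gamma_{jk}-\bar\Gamma_{jk}|\le4\omega,\qquad|\widetilde\Sigma_{jk}-\Sigma_{jk}|\le8\omega,\qquad U_{jk}<r.$$
By Lemmas B.3 and C.1, $\mathbb P(\mathcal H^c)=O(d^{-2})$.

**The eigenvalue floor.** On $\mathcal H$, $|\Gamma_{jk}|>6\omega$ implies $|\Sigma_{jk}|\ge\omega$. Thus $|B'_{jk}|\le C|\Sigma_{jk}|$ and $\|B'\|_2\le C\epsilon$. Moreover,
$$(B^2)_{jj}\le C\omega^2N=o(1),\qquad |(B^2)_{jk}|\le C\omega^2(2\sqrt\epsilon/\omega+r)=o(\omega)\quad(j\ne k).$$
Before any replacement,
$$\widehat\Sigma-\mu I=a\Gamma+\frac{(B+2\delta I)^2}{4\delta}+B'+\operatorname{diag}\Big(1-\mu-a\Gamma_{jj}-\delta-\frac{(B^2)_{jj}}{4\delta}\Big).$$
The first two terms are positive semidefinite, and the entries of the diagonal term are at least $\delta-o(1)$. So no replacement occurs on $\mathcal H$ for large $n$.

**The error.** Work on $\mathcal H$. If $|\Gamma_{jk}|>6\omega$, the error is $\widetilde\Sigma_{jk}-\Sigma_{jk}+o(\omega)$. Otherwise $|\bar\Gamma_{jk}|\le10\omega$, so $|\Sigma_{jk}|\le18\omega$, and the error is
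$$c_*\Gamma_{jk}-\Sigma_{jk}-(c_*-a)\Gamma_{jk}\mathbb 1\{B_{jk}=0\}+o(\omega).$$
Its modulus is at most
$$(c_*-a)t+18\delta\omega+c_*|\Gamma_{jk}-\bar\Gamma_{jk}|+C\omega\,\mathbb 1\{\max(N_j,N_k)>N\}+o(\omega).$$
This proves the max-norm bound.

Both $\widetilde\Sigma_{jk}-\Sigma_{jk}$ and $\Gamma_{jk}-\bar\Gamma_{jk}$ have $L^2$ norm $O(n^{-1/2})=o(\omega)$. The last indicator has mean $o(1)$, and the error on $\mathcal H^c$ is bounded. Since $c_*-a=\mu-\mu_*+2\delta$, (B.3) follows. ∎

**Lemma B.5.** If the plug-ins are symmetric with unit diagonal and (3.1) is bounded below, then both are positive semidefinite.

*Proof.* Write $A=\widehat\Sigma_X$ and $B=\widehat\Sigma_Y$. The penalty grows at most linearly, so $\operatorname{tr}(DBDA)\ge0$ for all symmetric $D$. Taking $D=uu^\top$ gives $(u^\top Au)(u^\top Bu)\ge0$ for all $u$.

Suppose the open set $\{u:u^\top Au<0\}$ is nonempty. Since $B\ne0$, it contains a $u$ with $u^\top Bu\ne0$, and hence $u^\top Bu<0$. Put $v=e_1-(e_1^\top Au/u^\top Au)\,u$. Then $u^\top Av=0$ and $v^\top Av\ge1$, so $v^\top Bv\ge0$. For $D=uv^\top+vu^\top$,
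$$\operatorname{tr}(DBDA)=(u^\top Au)(v^\top Bv)+(v^\top Av)(u^\top Bu)<0,$$
a contradiction. The same argument applies to $B$. ∎

**Lemma B.6.** Under Assumption 4.4, consider an instance in $\mathcal D$. Suppose $E_X=\widehat\Sigma_X-\Sigma_X$ and $E_Y=\widehat\Sigma_Y-\Sigma_Y$ have entries bounded by $K\omega$. For large $n$, the oracle estimator exists and is unique, and
$$\max_{(j,k)\in S}\big|(\widehat\Delta_O-\Delta^*-E_X+E_Y)_{jk}\big|=o(\omega),\qquad\|\nabla\ell(\widehat\Delta_O)\|_{\infty,\infty}\le(4K+o(1))\omega.$$

*Proof.* Let $\mathcal Q(D)=\frac12(\widehat\Sigma_XD\widehat\Sigma_Y+\widehat\Sigma_YD\widehat\Sigma_X)$, so that $\nabla\ell(D)=\mathcal Q(D)-\widehat\Sigma_X+\widehat\Sigma_Y$. For large $n$,
$$\|\Sigma_XD\Sigma_Y-D\|_{\infty,\infty}\le3\epsilon\|D\|_{\infty,\infty},\qquad\|\widehat\Sigma_XD\widehat\Sigma_Y-\Sigma_XD\Sigma_Y\|_{\infty,\infty}\le3K\omega\|D\|_{1,1}.$$
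Assumption 4.4 implies $m\omega\to0$. Hence $\|\mathcal Q(D)-D\|_{\infty,\infty}=o(1)\|D\|_{\infty,\infty}$ for symmetric $D$ supported on $S$. The restricted Hessian therefore has all eigenvalues $1+o(1)$, which gives existence and uniqueness.

Since $\Sigma_X\Delta^*\Sigma_Y=\Sigma_X-\Sigma_Y$ and $\|\Delta^*\|_{1,1}\le\epsilon$, we have $\nabla\ell(\Delta^*)=-(E_X-E_Y)+o(\omega)$ entrywise. Finally,
$$\nabla\ell(\widehat\Delta_O)=\nabla\ell(\Delta^*)+\mathcal Q(\widehat\Delta_O-\Delta^*)$$
vanishes on $S$. Both claims follow. ∎

## C Auxiliary Lemmas

**Lemma C.1** ([10, 8]). For transelliptical data, $\mathbb E\widehat T_{jk}=\frac2\pi\arcsin\Sigma_{jk}$ and
$$\mathbb P(|\widehat T_{jk}-\mathbb E\widehat T_{jk}|>x)\le2e^{-\lfloor n/2\rfloor x^2/2}.$$
Consequently $\|\widetilde\Sigma_{jk}-\Sigma_{jk}\|_{L^2}\le Cn^{-1/2}$. With probability $1-O(d^{-2})$, all entries of $\widehat T-\mathbb E\widehat T$ are bounded by $5\omega$, and all entries of $\widetilde\Sigma-\Sigma$ by $8\omega$.

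**Lemma C.2** ([14]). For independent square-integrable random vectors $y_1,\dots,y_p$ in a Hilbert space, with $p\ge2$,
$$\mathbb E\Big\|\sum_jy_j\otimes y_j\Big\|\le2\Big\|\sum_j\mathbb E\,y_j\otimes y_j\Big\|+C\log p\ \mathbb E\max_j\|y_j\|^2.$$

This follows by symmetrization from Rudelson's inequality for fixed vectors and independent uniform signs $s_j$, applied in the span of the vectors:
$$\mathbb E\Big\|\sum_js_j\,y_j\otimes y_j\Big\|\le C\sqrt{\log p}\ \max_j\|y_j\|\ \Big\|\sum_jy_j\otimes y_j\Big\|^{1/2}.$$

**Lemma C.3** ([16, Theorem 5.39]). If $Z$ is $n\times p$ with independent uniform signs or standard normal entries, then $\|Z\|_2\le\sqrt p+C\sqrt n+x$ with probability at least $1-2e^{-x^2/C}$. In particular, $\mathbb E\|Z\|_2^2\le(1+o(1))p$ when $n=o(p)$.

**Lemma C.4** ([2, Lemma 4.5]). If $G\sim N(0,\Sigma)$, then $\operatorname{sign}(G)$ is a sub-Gaussian vector whose parameter depends only on the condition number of $\Sigma$.

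**Lemma C.5.** Let $d>8$, and let $\mathbb E_\rho$ refer to two coordinates of $\xi\Sigma^{1/2}U$ with latent correlation $|\rho|\le1/2$. For every $\xi$ and every bounded function $\Psi$ of these coordinates,
$$|\mathbb E_\rho\Psi-\mathbb E_0\Psi|\le C|\rho|\,(\mathbb E_\rho\Psi^2+\mathbb E_0\Psi^2)^{1/2}.$$

*Proof.* By Cauchy–Schwarz, it suffices to bound the Hellinger distance by $C|\rho|$. Multiplying by an independent $\xi$ cannot increase that distance, so take $\xi=1$.

The density is proportional to $(1-\rho^2)^{-1/2}(1-Q)_+^{(d-4)/2}$, where $Q=(x_1^2-2\rho x_1x_2+x_2^2)/(1-\rho^2)$. Its square root is continuously differentiable in $\rho$, and its score is bounded by $C(1+dQ/(1-Q))$. Under this density $Q\sim\mathrm{Beta}(1,d/2-1)$, so
$$\mathbb E\Big(\frac Q{1-Q}\Big)^2=\frac8{(d-4)(d-6)}.$$
The Fisher information is therefore bounded by an absolute constant. Integrating its square root from $0$ to $\rho$ bounds the Hellinger distance. ∎
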